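# Tracking Time-Varying User Interests without Storing a Model for Every Item

Claude

*Autonomous unpublished manuscript*

## Abstract

A contextual bandit problem with $K$ items, $d$-dimensional user features and asynchronously changing preference vectors is studied under a memory constraint. Existing policies keep a model for every item. We give a policy that uses $\tilde O(rd^2)$ memory and time per round, and that competes with any changing shortlist of $r$ items from which each user receives the best one. For stochastic users and $M$ stationary segments, its regret is $\tilde O(\sqrt{dKMT})$ for every $r$. This is the minimax rate of policies with unlimited memory. For arbitrary arrivals, $M$ is replaced by the number of stationary spells that items spend on the shortlist, and this replacement is shown to be unavoidable with small memory. We also determine the memory–regret tradeoff against the best of all $K$ items. For fixed $d\ge2$, stochastic users and $B\le K/16$ bits, the minimax regret is $\tilde\Theta(\sqrt{KMT}+TB^{-2/(d-1)})$.

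## 1 Introduction

Contextual bandits with item-specific linear payoffs are a standard model of personalized recommendation (Li et al. 2010). Xu et al. (2020) let each item's preference vector change at its own times. Their algorithm, PSLinUCB, runs an estimator and a change detector for every item. They note that its memory and running time become a limitation when items are numerous, and they suggest clustering the items as a remedy.

The underlying question is whether a recommender must remember every item or only those worth recommending. Personalization makes this difficult, because there is no single best item to keep. An item that is poor on average may be the best for a small audience, and its usefulness depends on which other items are stored. Changing interests add a second difficulty: stored models go stale, and forgotten items may become valuable.

### 1.1 Main Results

We show that memory proportional to the number of useful items suffices. The benchmark holds a changing *shortlist* of $r$ items and gives every user the best item on it. The shortlist is unknown to the policy, and changes may have any size and spacing.

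* **Upper bound (Theorem 1).** With $\tilde O(rd^2)$ memory and time per round, the regret is $\tilde O(\sqrt{dT(KN+S)})$. Here $S$ counts the changes of all items. For stochastic arrivals, $N$ is the number of periods in which the shortlist is stationary. For arbitrary arrivals, $N$ is the number of stationary spells of individual items on it.
* **Lower bounds (Theorem 2).** The rate for stochastic arrivals cannot be improved with unlimited memory. The memory must grow linearly in $r$. For arbitrary arrivals, the larger value of $N$ is necessary unless the memory is of order $K$.
* **Tradeoff (Theorem 3).** For fixed $d$, we determine the minimax regret against the best of all items, up to logarithmic factors, for every budget of at most $K/16$ bits. No cluster structure is assumed.

The main device is a price on memory. A stored item earns credit when it serves a user whom older stored items do not serve. It pays a rent that grows exponentially with the number of older items.

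### 1.2 Related Work

Xu et al. (2020) use $O(K(d^2+d\omega))$ memory, where $\omega$ is a window length. For a modified algorithm, they state a regret bound $\tilde O(\sqrt{KMT\omega}+d\sqrt{KMT})$, assuming large and well-separated changes. Ding, Hsieh, and Sharpnack (2020) study the same payoff model, and Besson et al. (2022) study per-arm restarts without contexts. General reductions for contextual and non-stationary bandits are given by Foster and Rakhlin (2020), Wei and Luo (2021), and Hu et al. (2026). With item-specific parameters, all of these methods store statistics for every item. Our contribution is the memory and time with which the rate $\sqrt{dKMT}$ is attained, not that rate itself.

Learning with small memory has been studied for stochastic bandits (Liau et al. 2018) and for experts (Srinivas et al. 2022; Peng and Zhang 2023; Peng and Rubinstein 2023). It has also been studied for adversarial bandits (Xu and Zhao 2021; Braverman et al. 2026; Brukhim, Cesa-Bianchi, and Ciliberto 2026; Xing et al. 2026, Appendix D). These works have no contexts and compete with one arm at a time. Treating each shortlist as an arm makes their bounds exponential in $r$. We know of no earlier near-optimal guarantee for item-specific linear payoffs with memory sublinear in $K$, even without changes.

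Several of our ingredients are borrowed. Sampled pools, comparison with older members, and the question of whether an arm would have survived had it been sampled come from Peng and Zhang (2023) and Peng and Rubinstein (2023). Exponential prices come from online routing (Awerbuch, Azar, and Plotkin 1993). Stacking greedy learners follows Streeter and Golovin (2008), and sampling them in inverse proportion to their gaps resembles Foster and Rakhlin (2020). The estimator adapts SupLinUCB (Auer 2002; Chu et al. 2011). The change detector combines dyadic windows (Daniely, Gonen, and Shalev-Shwartz 2015) with the conversion of Abbasi-Yadkori, Pál, and Szepesvári (2012).

## 2 Problem Formulation

There are $K\ge2$ arms (items) and $T\ge2$ rounds. The *arrival* at time $t$ consists of a user vector $x_t\in\mathbb R^d$ with $\|x_t\|\le1$ and a nonempty set $\mathcal A_t\subseteq[K]$ of available arms. Arrivals do not depend on the policy's actions. The policy plays $a_t\in\mathcal A_t$ and observes a reward $y_t\in[0,1]$. Given the arrivals, the rewards of different rounds are drawn independently. The notation $\tilde O$ hides powers of $\log(dKT)$.

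### 2.1 Disjoint and Hybrid Payoff Models

In the disjoint model, an available arm $a$ has mean reward
$$\mu_t(a)=x_t^\top\theta_a(t),\qquad\|\theta_a(t)\|\le1 .$$
The sequences $\theta_a(\cdot)$ are unknown and fixed in advance. Their total number of changes is
$$S=\sum_{a=1}^K\sum_{t=2}^T\mathbb I\big(\theta_a(t)\ne\theta_a(t-1)\big).$$

The hybrid model of Xu et al. (2020) adds a term $x_t^\top W_c\phi_a$, where the matrix $W_c$ and the item features $\phi_a$ are constant. This is a disjoint model with vectors $\theta_a(t)+W_c\phi_a$ and the same change points. Our upper bounds therefore cover it, with the norm condition imposed on these sums.

### 2.2 Shortlists and Arrival Models

A *shortlist sequence of size $r$* is a fixed sequence $C=(C_t)$ of nonempty subsets of $[K]$ with $|C_t|\le r$. Define
$$U_t=\max_{a\in C_t\cap\mathcal A_t}\mu_t(a),\qquad R_C(T)=\mathbb E\sum_{t=1}^T\big(U_t-\mu_t(a_t)\big),$$
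where an empty maximum is $0$. The usual dynamic regret $R(T)$ is the case $C_t=[K]$. We consider two arrival models.

**Stochastic arrivals.** The arrivals are independent, and the horizon consists of $M$ unknown periods. Within a period, the arrival distribution, the set $C_t$ and the vectors of the arms in $C_t$ are constant. Other arms may change at any time. We put $N=M$.

**Arbitrary arrivals.** The arrivals form any fixed sequence. A *spell* is an arm $a$ together with a maximal interval on which $a\in C_t$ and $\theta_a(t)$ is constant. We put $N=L$, the number of spells.

### 2.3 Memory Model

A policy has *$B$ bits* if it carries at most $B$ bits from one round to the next. It has free access to the time, the current arrival and random bits. When counting bits, we assume that features and rewards are fixed-point numbers of $O(\log(dKT))$ bits. When counting operations, we assume that testing membership in $\mathcal A_t$ and finding one member take constant time.

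### 2.4 Comparisons with Existing Models

Xu et al. (2020) count segments in which all arms are stationary. With $M$ such segments and one shortlist per segment, we have $S<KM$ and $L\le rM$.

Suppose that all arms are available and that, in each segment, their vectors lie in $r$ clusters of diameter $\kappa$. One representative per cluster then gives $R(T)\le R_C(T)+\kappa T$. Shortlists thus cover the clustered setting they propose, with unknown and changing clusters.

## 3 The Shortlist LinUCB Algorithm

The inputs are $r\in[K]$ and $\varepsilon\in[1/T,1)$. For a sufficiently large absolute constant $C_0$, let
$$\iota=\lceil C_0\log(KT)\rceil,\quad H=1+\lfloor\log_2T\rfloor,\quad\alpha=1+\sqrt\iota,\quad\Gamma=2+2d\log(1+T)+2\iota .$$
A *dyadic interval* is a set of integers $(i2^h,(i+1)2^h]$ with $i\ge0$ and $0\le h<H$. Every interval in $[T]$ is a disjoint union of at most $2H$ dyadic intervals.

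Put $\gamma=24/25$, and let $\Lambda$ be the least integer with $\gamma^\Lambda\le\varepsilon$. The algorithm has layers $\ell=1,\dots,\Lambda$. Layer $\ell$ has one *pool* $p=(\ell,\delta)$ for each $\delta\in\{1/2,1/4,\dots\}$ with $\delta>\gamma^\ell/2$. This pool looks for arms that improve on the previous layer by $\delta$. Its playing probability and admission rate are
$$q_\ell=\frac{\gamma^{-\ell}}Z,\qquad\nu=\frac{\varepsilon\delta}d,\qquad\text{where } Z=\sum_{(\ell,\delta)}\gamma^{-\ell}.$$

A pool is a list of *tenants*, ordered from oldest to youngest. Each tenant has a balance, an estimator, and a label $(a,I)$ consisting of an arm and a dyadic interval.

### 3.1 Parameter Estimation and Arm Selection

A tenant keeps ridge statistics $(V_k,u_k)$, initially $(\mathbf I_d,0)$, for the levels $k=1,\dots,\log_2(2/\delta)$. When *offered* round $t$ with threshold $\tau_t$, it declines if $a\notin\mathcal A_t$ or $\tau_t>1$. Otherwise it examines its levels in increasing order.

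1. If $\alpha\|x_t\|_{V_k^{-1}}>2^{-k}$, it stops and requests a *trial at level $k$*, with claim $v_t=\tau_t-2^{2-k}$.
2. Otherwise, if $x_t^\top V_k^{-1}u_k+2^{-k}<\tau_t$, it stops and declines.
3. Otherwise it moves to the next level.

If it passes every level, it *certifies* the round, with claim $v_t=\tau_t-\delta$. Rounds are offered from oldest to youngest, and the first tenant that does not decline *takes* the round.

Each layer outputs an arm $a_t^\ell$ and a promised value $b_t^\ell$. Let $a_t^0$ be any available arm and let $b_t^0=0$. Pool $(\ell,\delta)$ uses the threshold
$$\tau_t=b_t^{\ell-1}+3\delta .$$
Among the pools of layer $\ell$ whose taker certifies, choose the one with the largest $\delta$. Let $a_t^\ell$ be its taker's arm, and let $b_t^\ell=b_t^{\ell-1}+\delta$. If there is no such pool, the layer copies the output of layer $\ell-1$.

### 3.2 Change Detection and Pool Update

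A tenant learns only when it is played. After a played trial at level $k$, it adds $x_tx_t^\top$ to $V_k$ and $y_tx_t$ to $u_k$.

Every play also enters an *audit*. For each $0\le h<H$, the tenant divides its own plays into consecutive windows of length $2^h$. Within the current window it computes the Vovk–Azoury–Warmuth forecast
$$f_t=x_t^\top\Big(\mathbf I_d+\sum_{s\le t}x_sx_s^\top\Big)^{-1}\sum_{s<t}y_sx_s ,$$
clipped to $[0,1]$, where the sums run over plays in that window. It accumulates $(v_t-f_t)_+^2$ over the window, rounding each term down to a multiple of $1/T$. The audit fails if any of these sums exceeds $\Gamma$.

A tenant with $i$ older tenants is charged, in every round, the rent
$$\lambda_i=\frac{2^{\lfloor i/r\rfloor}}{rT}.$$

**Algorithm 1: Shortlist LinUCB.** All pools start empty. For $t=1,\dots,T$:

1. *Admission.* Each pool, independently with probability $\nu$, draws a uniform arm $a$ and a uniform one of the $H$ dyadic intervals $I\ni t$. If it has no tenant labeled $(a,I)$, it appends one with balance $\iota$.
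2. *Rent.* In each pool, from oldest to youngest, a tenant with $i$ remaining older tenants pays $\lambda_i$. A tenant that cannot pay leaves.
3. *Offers.* Compute the takers and the outputs layer by layer. Every taker earns $1$.
4. *Play.* Choose one pool $(\ell,\delta)$ with probability $q_\ell$. If it has a taker, play that tenant's arm and update that tenant only. Otherwise play $a_t^{\ell-1}$ and discard the reward.
5. *Departure.* Remove every tenant that has failed its audit or whose interval ends at $t$.

### 3.3 Regret Analysis

**Theorem 1.** *Algorithm 1 stores $O(rd^2\log^4(KT))$ numbers and can be run with the same order of arithmetic operations per round. Under either arrival model, every shortlist sequence of size $r$ satisfies*
$$R_C(T)=\tilde O\Big(\varepsilon T+\frac{d(KN+S)}{\varepsilon}\Big).$$
*In particular, a suitable $\varepsilon$ gives $R_C(T)=\tilde O\big(\sqrt{dT(KN+S)}\big)$.*

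*Proof.* See Appendix A. ∎

**Remark 1.** With $M$ stationary segments, the bound is $\tilde O(\sqrt{dKMT})$ for stochastic arrivals and $\tilde O(\sqrt{drKMT})$ for arbitrary arrivals. A change outside the shortlist is not multiplied by $K$. As in Xu et al. (2020), tuning uses a bound on the number of changes.

## 4 Lower Bounds and the Memory–Regret Tradeoff

In each instance of the next theorem, the shortlist always contains an optimal arm, so $R_C(T)=R(T)$.

**Theorem 2.** *There are absolute constants $c_1,c_2>0$ with the following properties.*

*(a) Let $d\ge2$, $r\ge\min\{d,K\}$ and $T\ge d^2KM$. Every policy has regret $\Omega(\sqrt{dKMT})$ on some instance with stochastic arrivals and $M$ stationary segments.*

*(b) Let $2\le r\le K$ and $d\ge c_2\log r$. Every policy with at most $c_1rd$ bits has regret $\Omega(T/\sqrt d)$ on some stationary instance with stochastic arrivals and all arms available.*

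*(c) Let $T\ge KL$ and $1\le B\le K/1000$. Every policy with $B$ bits has regret $\Omega(\sqrt{KLT})$ on some instance with arbitrary arrivals, $d=1$, $S=0$ and at most $L$ spells. If $L\le r$, the shortlist can be taken constant in time.*

*Proof.* See Appendix D. ∎

**Remark 2.** Part (a) is a standard construction, included for comparison. Part (c) isolates the cost of forgetting. Its instances are stationary sleeping bandits (Kleinberg, Niculescu-Mizil, and Sharma 2010), on which UCB with unlimited memory has regret $\tilde O(\sqrt{KT})$.

We now drop the shortlist and compete with all arms.

**Theorem 3.** *Fix $d\ge2$. Consider instances with $M$ stationary segments, stochastic arrivals and all arms available. For $T\ge d^2KM$ and $1\le B\le K/16$, the minimax value of $R(T)$ over policies with $B$ bits is*
$$\tilde\Theta\Big(\sqrt{KMT}+T\,B^{-2/(d-1)}\Big),$$
*with constants depending on $d$.*

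*Proof.* See Appendix E. ∎

**Remark 3.** Together with the case $r=K$ of Theorem 1, this identifies the memory needed for the unconstrained minimax rate. Up to logarithmic factors, it is $\min\{K,(T/(KM))^{(d-1)/4}\}$ bits.

## 5 Conclusions and Future Work

For stochastic users, a recommender can track changing interests at the minimax rate while storing only slightly more items than its benchmark uses. For arbitrary arrivals, a recommender with small memory must pay for a new search in each spell.

Three questions remain. The upper and lower bounds on memory differ by a factor $d$. The regret bounds for arbitrary arrivals differ by a factor $\sqrt d$. Finally, we have not removed the need to tune $\varepsilon$. Constants and logarithmic factors were not optimized, and no empirical claim is made.

## References

- Abbasi-Yadkori, Y.; Pál, D.; and Szepesvári, C. 2012. Online-to-confidence-set conversions and application to sparse stochastic bandits. *AISTATS*.
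- Auer, P. 2002. Using confidence bounds for exploitation-exploration trade-offs. *JMLR* 3.
- Auer, P.; Cesa-Bianchi, N.; Freund, Y.; and Schapire, R. 2002. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32.
- Awerbuch, B.; Azar, Y.; and Plotkin, S. 1993. Throughput-competitive on-line routing. *FOCS*.
- Besson, L.; Kaufmann, E.; Maillard, O.-A.; and Seznec, J. 2022. Efficient change-point detection for tackling piecewise-stationary bandits. *JMLR* 23.
- Braverman, V.; Garg, S.; Wang, C.; Woodruff, D.; and Zhou, S. 2026. Online learning with limited information in the sliding window model. arXiv:2601.03533.
- Bronshtein, E., and Ivanov, L. 1975. The approximation of convex sets by polyhedra. *Siberian Math. J.* 16.
- Brukhim, N.; Cesa-Bianchi, N.; and Ciliberto, C. 2026. Lookahead identification in adversarial bandits: accuracy and memory bounds. arXiv:2603.00803.
- Cesa-Bianchi, N., and Lugosi, G. 2006. *Prediction, Learning, and Games*. Cambridge University Press.
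- Chu, W.; Li, L.; Reyzin, L.; and Schapire, R. 2011. Contextual bandits with linear payoff functions. *AISTATS*.
- Daniely, A.; Gonen, A.; and Shalev-Shwartz, S. 2015. Strongly adaptive online learning. *ICML*.
- Ding, Q.; Hsieh, C.-J.; and Sharpnack, J. 2020. Multiscale non-stationary stochastic bandits. arXiv:2002.05289.
- Foster, D., and Rakhlin, A. 2020. Beyond UCB: optimal and efficient contextual bandits with regression oracles. *ICML*.
- Hu, Z.; Yao, Y.; Zhang, J.; and Zhou, Z. 2026. Dynamic regret for non-stationary linear bandits via misspecification reductions. arXiv:2607.02891.
- Kleinberg, R.; Niculescu-Mizil, A.; and Sharma, Y. 2010. Regret bounds for sleeping experts and bandits. *Machine Learning* 80.
- Li, L.; Chu, W.; Langford, J.; and Schapire, R. 2010. A contextual-bandit approach to personalized news article recommendation. *WWW*.
- Liau, D.; Price, E.; Song, Z.; and Yang, G. 2018. Stochastic multi-armed bandits in constant space. *AISTATS*.
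- Peng, B., and Rubinstein, A. 2023. Near optimal memory-regret tradeoff for online learning. *FOCS*.
- Peng, B., and Zhang, F. 2023. Online prediction in sub-linear space. *SODA*.
- Srinivas, V.; Woodruff, D.; Xu, Z.; and Zhou, S. 2022. Memory bounds for the experts problem. *STOC*.
- Streeter, M., and Golovin, D. 2008. An online algorithm for maximizing submodular functions. *NeurIPS*.
- Wei, C.-Y., and Luo, H. 2021. Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. *COLT*.
- Xing, S.; Wu, K.; He, H.; Guo, Y.; and Shi, Y. 2026. Agentic group evolution for frontier scientific discovery. arXiv:2612.00750.
- Xu, X.; Dong, F.; Li, Y.; He, S.; and Li, X. 2020. Contextual-bandit based personalized recommendation with time-varying user interests. *AAAI*. arXiv:2003.00359.
- Xu, X., and Zhao, Q. 2021. Memory-constrained no-regret learning in adversarial multi-armed bandits. *IEEE Trans. Signal Process.* 69.

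## Appendices

### A Proof of Theorem 1

We first fix a convenient probability space. Draw an independent copy of the reward of arm $a$ at time $t$ for every pool $p$, admission time $s$ and answer type (a trial level or a certificate). A played tenant receives the copy indexed by its own pool, admission time, arm and answer. This leaves the law of the interaction unchanged. Draw the pool choices of Step 4 in advance as well.

A tenant's evolution is then determined by the arrivals, the pool choices, the lower layers, the older tenants of its pool and its own reward copies. This gives the following property.

**Seniority.** *A tenant is unaffected by later admissions to its pool, by other pools of its layer, and by higher layers.*

For each $(p,s,a)$, define the *potential tenant* $(p,s,a)$ as the tenant for arm $a$ that would be appended to $p$ at time $s$, with all removal rules ignored for this tenant. By seniority, it is well defined whether or not it is admitted. Its offers and thresholds are independent of its own reward copies, given the arrivals. An actual tenant agrees with its potential version until it leaves.

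The proof rests on two lemmas, which are proved in the next two appendices. The first describes a single tenant.

**Lemma 1.** *A tenant of pool $(\ell,\delta)$ has $\tilde O(d/\delta^2)$ played trials, and the sum of $\tau_t-v_t$ over them is $\tilde O(d/\delta)$. Moreover, the following hold on an event $\mathcal E$ of probability at least $1-T^{-2}$.*

*(i) As long as $\theta_a$ has not changed since time $s$, the potential tenant $(p,s,a)$ passes its audit and takes every offered round with $a\in\mathcal A_t$ and $\mu_t(a)\ge\tau_t$.*

*(ii) If the arm $a$ of a tenant changes $m$ times during its stay, the sum of $(v_t-\mu_t(a))_+^2$ over its plays is $\tilde O(md)$.*

The second lemma says that a pool serves about half as many rounds as the shortlist could. For a given pool, let $Q^*$ count the rounds with $U_t\ge\tau_t$. Let $Q^{\rm take}$ count the rounds it takes, and let $Q^{\rm cert}$ count those that its taker certifies.

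**Lemma 2.** *Every pool satisfies $\mathbb EQ^*\le2\,\mathbb EQ^{\rm take}+\tilde O(\nu T+KN/\nu)$.*

**Resources.** A balance never exceeds $\iota+T$. A pool with $n$ tenants after Step 2 thus has $\lambda_{n-1}\le\iota+T$, so $n=O(r\log(KT))$. There are $O(\log^2T)$ pools, and a tenant stores $O(d^2\log T)$ numbers. Rank-one updates of the inverses give the operation count.

If Gram matrices are stored instead of their inverses, every stored number is an index, a multiple of $1/(rT)$, or a sum of products of two inputs. The policy then has $\tilde O(rd^2)$ bits.

**Progress of one layer.** Since $\gamma\varepsilon<\gamma^\Lambda\le\varepsilon$,
$$1/\varepsilon\le Z=\tilde O(1/\varepsilon),\qquad\frac1{q_\ell}=Z\gamma^\ell,\qquad\frac1{q_\ell\delta}\le2Z. \tag{1}$$
If $g_t$ is determined before Step 4 of round $t$, then for each pool $p=(\ell,\delta)$,
$$\mathbb E\sum_{t:\ p\text{ chosen}}g_t=q_\ell\,\mathbb E\sum_{t}g_t. \tag{2}$$

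A pool admits at most $\nu T$ tenants in expectation. By Lemma 1 and (2),
$$\mathbb E[Q^{\rm take}-Q^{\rm cert}]=\tilde O\big(\nu Td/(q_\ell\delta^2)\big).$$
Put $\Phi=\varepsilon T+dKN/\varepsilon$. Substituting $\nu=\varepsilon\delta/d$ here and in Lemma 2 gives
$$\delta\,\mathbb EQ^*\le2\delta\,\mathbb EQ^{\rm cert}+\tilde O(\Phi Z\gamma^\ell). \tag{3}$$

The scales $\delta$ of layer $\ell$ are consecutive powers of two, starting from $1/2$, and the smallest is at most $\gamma^\ell$. Hence
$$b_t^\ell-b_t^{\ell-1}\ge\frac12\sum_\delta\delta\,\mathbb I\big((\ell,\delta)\text{ certifies }t\big),$$
and for every $g\le1$,
$$\sum_\delta\delta\,\mathbb I(g\ge3\delta)\ge\frac g6-\frac{\gamma^\ell}2 .$$
Indeed, if some scale satisfies $3\delta\le g$, the largest such scale exceeds $g/6$. If none does, the right side is negative.

Let $G_\ell=\mathbb E\sum_t(U_t-b_t^\ell)$. Apply the last two inequalities with $g=U_t-b_t^{\ell-1}$, and use (3) and $T\le\Phi Z$. We obtain
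$$G_\ell\le\tfrac{23}{24}G_{\ell-1}+A\gamma^\ell$$
for some $A=\tilde O(\Phi Z)$ with $A\ge T\ge G_0$. Since $\frac{23}{24\gamma}=\frac{575}{576}$, induction gives $G_\ell\le576A\gamma^\ell$. Consequently,
$$\sum_{(\ell,\delta)}q_\ell\,G_{\ell-1}\le\tilde O(\Phi). \tag{4}$$

**False promises.** If pool $p=(\ell,\delta)$ takes round $t$ with arm $a$ and claim $v_t$, put $e_t^p=(v_t-\delta-\mu_t(a))_+\le1$. Otherwise put $e_t^p=0$. Let $e_t=\sum_pe_t^p$.

A pool holds at most $H$ tenants for any one arm, because their intervals are distinct and contain the current time. The numbers $m$ in Lemma 1(ii) therefore sum to at most $HS$ in each pool. Using $(z-\delta)_+\le z_+^2/(4\delta)$ and (2),
$$q_\ell\,\mathbb E\sum_te_t^p\le\tilde O(dS/\delta)+T\,\mathbb P(\mathcal E^c).$$
By (1),
$$\mathbb E\sum_te_t=\tilde O(dS/\varepsilon+1). \tag{5}$$

**Total regret.** A certificate has $v_t-\delta=b_t^{\ell-1}+\delta$. Induction over the layers thus gives $\mu_t(a_t^\ell)\ge b_t^\ell-e_t$.

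Suppose that pool $(\ell,\delta)$ is chosen at time $t$. Whether it has no taker, a certificate or a trial,
$$\mu_t(a_t)\ge b_t^{\ell-1}-e_t-(\tau_t-v_t)\,\mathbb I(\text{a trial is played}).$$
By Lemma 1, the last term has expected sum $\nu T\cdot\tilde O(d/\delta)=\tilde O(\varepsilon T)$ in each pool. Combining this with (2), (4) and (5) gives $R_C(T)=\tilde O(\Phi+dS/\varepsilon)$.

Finally, take $\varepsilon=\sqrt{d(KN+S)/T}$. If this value is at least $1$, the tuned bound follows from $R_C(T)\le T$. ∎

### B Proof of Lemma 1

**Trials.** A played trial at level $k$ multiplies $\det V_k$ by $1+\|x_t\|_{V_k^{-1}}^2>1+4^{-k}/\alpha^2$. Since $\det V_k\le(1+T)^d$, there are at most $2\alpha^24^kd\log(1+T)$ such trials. Each has $\tau_t-v_t=2^{2-k}$. Summing over $2^k\le2/\delta$ proves the first assertion.

**Confidence intervals.** Fix a potential tenant $(p,s,a)$, a level $k$, and a time $t$ such that $\theta_a$ equals a fixed $\theta$ on $[s,t]$. Condition on everything except this tenant's reward copies for levels at least $k$ and for certificates.

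The rounds that reach level $k$ are now fixed. Whether such a round enters $V_k$ depends only on the contexts and pool choices. Thus the design at level $k$ is fixed, and its rewards are independent. We have
$$x_t^\top V_k^{-1}u_k-\mu_t(a)=\sum_jx_t^\top V_k^{-1}x_j\big(y_j-\mu_j(a)\big)-x_t^\top V_k^{-1}\theta ,$$
where $j$ runs over the earlier played trials at this level. The squared coefficients sum to at most $\|x_t\|^2_{V_k^{-1}}$, and the last term has absolute value at most $\|x_t\|_{V_k^{-1}}$. By Hoeffding's inequality, with probability at least $1-2e^{-2\iota}$,
$$|x_t^\top V_k^{-1}u_k-\mu_t(a)|\le\alpha\|x_t\|_{V_k^{-1}}. \tag{6}$$

**Forecasts.** Fix an audit window and write $\mu_t=\mu_t(a)$. By Hoeffding's lemma,
$$\exp\sum\Big(2(f_t-\mu_t)(y_t-\mu_t)-\tfrac12(f_t-\mu_t)^2\Big)$$
is a supermartingale along the plays of the window. With probability at least $1-e^{-\iota}$, it never exceeds $e^\iota$.

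On any initial part of the window in which $\theta_a$ is constant, the Vovk–Azoury–Warmuth bound (Cesa-Bianchi and Lugosi 2006, Theorem 11.8) gives
$$\sum(f_t-y_t)^2-\sum(\mu_t-y_t)^2\le1+d\log(1+T).$$
Clipping can only decrease the left side. That side equals $\sum(f_t-\mu_t)^2-2\sum(f_t-\mu_t)(y_t-\mu_t)$. Therefore, on every such initial part,
$$\sum(f_t-\mu_t)^2\le\Gamma. \tag{7}$$

Let $\mathcal E$ be the event that (6) and (7) hold for all potential tenants, levels, times and windows. Their number is polynomial in $KT$, so $\mathbb P(\mathcal E^c)\le T^{-2}$ for large $C_0$.

**Part (i).** By (6), a tenant declines at a level only if $\mu_t(a)<\tau_t$. If it passes level $k$, then $\mu_t(a)\ge\tau_t-2^{1-k}$. A trial at level $1$ has a negative claim. Hence every claim satisfies $v_t\le\mu_t(a)$. It follows that $(v_t-f_t)_+^2\le(\mu_t-f_t)^2$, and (7) shows that the audit is passed.

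**Part (ii).** If $m=0$, the sum is zero because $v_t\le\mu_t(a)$. Otherwise the plays split into at most $2m$ runs with constant $\theta_a$. Each run is a disjoint union of at most $2H$ complete audit windows.

In each such window the audit had not failed before the last play. Allowing for rounding and for that play gives $\sum(v_t-f_t)_+^2\le\Gamma+2$. With (7), the window contributes at most $4\Gamma+4$ to $\sum(v_t-\mu_t)_+^2$. The total is at most $16mH(\Gamma+1)$. ∎

### C Proof of Lemma 2

Fix a pool $p$, and let $n_t$ be its size after Step 2 of round $t$.

**Rent is paid from earnings.** The rent collected in round $t$ is $\sum_{i<n_t}\lambda_i\ge r(\lambda_{n_t}-\lambda_0)$. All rent comes from initial balances and earnings, and $r\lambda_0T=1$. Hence
$$r\,\mathbb E\sum_t\lambda_{n_t}\le\mathbb EQ^{\rm take}+\iota\nu T+1. \tag{8}$$

**Pieces and audiences.** For arbitrary arrivals, split each spell into at most $2H$ dyadic intervals. For stochastic arrivals, do the same for each period and each arm on its shortlist. Call the resulting pairs $(a,I)$ *pieces*. On a piece, $\theta_a$ is constant. At most $r$ pieces contain any given time.

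The *audience* $D$ of a piece is the set of $t\in I$ at which $a$ attains the maximum defining $U_t$, with ties broken by index. Different pieces have disjoint audiences.

Give each piece a width $w$. For arbitrary arrivals, let $w=1$. For stochastic arrivals, the events $\{t\in D\}$, $t\in I$, are independent with a common probability $\rho$. Let $w=\lceil1/\rho\rceil$, and discard pieces with $\rho=0$. Within a period, the values of $\rho$ sum to at most one over the arms. In both models, therefore,
$$\#\{\text{pieces}\}\le2HKN,\qquad\sum_{\text{pieces}}\frac1w\le2HN. \tag{9}$$

Let $\mathcal D$ be the event that $|D\cap[t,t+w)|\le\iota-1$ for every piece and every $t\in I$. It always holds for arbitrary arrivals. For stochastic arrivals, $w\rho\le2$ gives $\mathbb P(\mathcal D^c)\le rT2^\iota/\iota!\le T^{-2}$.

**Ladder times.** For a piece $(a,I)$ and $t\in I$, define
$$Y_t=\mathbb I\big(t\in D,\ \mu_t(a)\ge\tau_t,\ \text{the pool does not take }t\big),\qquad X_t=Y_t-\lambda_{n_t}.$$
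Since thresholds are positive, every round counted by $Q^*$ belongs to an audience. Thus
$$Q^*-Q^{\rm take}\le\sum_{\text{pieces}}\sum_{t\in I}X_t+r\sum_t\lambda_{n_t}. \tag{10}$$

Call $t\in I$ a *ladder time* if $\sum_{u=t}^{t'}X_u\ge0$ for all $t'\in I$ with $t'\ge t$. Rents are positive, so $Y_t=1$ at every ladder time.

The sum $\sum_{t\in I}X_t$ is at most the number of ladder times. To see this, scan $I$ from the left. At a ladder time, advance one step, collecting at most $1$. At any other time, skip a block with negative sum.

**Safe times.** Call $s\in I$ *safe* if the following would hold were the label $(a,I)$ drawn at time $s$: the tenant holding that label after Step 1, whether old or new, is present at Step 3 of every remaining round of $I$.

Condition on all randomness except the admission draws of this pool. By seniority, whether $s$ is safe is determined by the draws before $s$. The label is drawn at time $s$ with probability $\nu/(KH)$, independently of those draws.

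Let $\sigma$ be the first safe time at which the label is drawn, with $\sigma=\infty$ if there is none. Then
$$\frac{\nu}{KH}\,\mathbb E\,\#\{s\le\sigma:\ s\text{ safe}\}=\mathbb P(\sigma<\infty)\le1. \tag{11}$$

Now work on $\mathcal E\cap\mathcal D$. By Lemma 1(i), $Y_t=0$ whenever a tenant labeled $(a,I)$ is present at Step 3. In particular, all ladder times precede $\sigma$.

*Claim: if $t_0$ is a ladder time, every $s\in I\cap(t_0,t_0+w]$ is safe.*

No tenant holds the label at Step 3 of round $t_0$. The tenant in the definition of safety is therefore a potential tenant $(p,s',a)$ with $t_0<s'\le s$. Its older tenants evolve exactly as in the actual run, so its rent at time $t$ is at most $\lambda_{n_t}$.

If $Y_t=1$, all its older tenants decline, and it takes the round by Lemma 1(i). It thus earns at least $Y_t$. It also passes its audit. Inductively, its balance after paying rent at any $t\in I$ with $t\ge s'$ is at least
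$$\iota-1+\sum_{u=s'}^tX_u\ \ge\ \iota-1-\sum_{u=t_0}^{s'-1}X_u\ \ge\ 0 .$$
The first inequality uses the ladder property of $t_0$, and the second uses $\mathcal D$. The tenant can always pay, which proves the claim.

**Counting.** Let $t_1$ be the first ladder time, and let $t_{i+1}$ be the first ladder time at or after $t_i+w$. Suppose that this produces $m$ times. The intervals $(t_i,t_i+w]$ with $i<m$ are disjoint, precede $\sigma$, and consist of safe times. Hence $(m-1)w\le\#\{s\le\sigma:s\text{ safe}\}$.

Every ladder time lies in some $D\cap[t_i,t_i+w)$, so there are at most $\iota m$ of them. By (11), their expected number on $\mathcal E\cap\mathcal D$ is at most $\iota\big(1+KH/(\nu w)\big)$.

By (9), the sum of these bounds over all pieces is $\tilde O(KN/\nu)$. Outside $\mathcal E\cap\mathcal D$, all pieces together have at most $T$ ladder times, which adds at most $2/T$ in expectation. Substituting this and (8) into (10) proves the lemma. ∎

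### D Proof of Theorem 2

We use random instances, so we may fix the policy's random bits and obtain a single bad instance by averaging. Leftover rounds extend the last period or phase and contribute nonnegative regret.

We need the following consequence of Lemma A.1 of Auer et al. (2002). Take $k\ge2$ Bernoulli arms of mean $1/2$, and raise a uniformly random one to $1/2+\Delta$. In $n$ rounds, any policy plays that arm at most
$$\frac nk+\frac n2\sqrt{-\frac nk\log(1-4\Delta^2)}$$
times in expectation. In particular,
$$\text{this is at most }5n/8\quad\text{if }\Delta\le1/4\text{ and }n\Delta^2\le k/100. \tag{12}$$

**Part (a).** Let $m=d-1$, $n=\lfloor T/M\rfloor$ and $\Delta^2=Km/(100n)$. All arms are available. Users are uniform on the vectors $(3/4,\mathbf e_i/2)$, $i\in[m]$, where $\mathbf e_i$ is a standard basis vector.

In each period of length $n$, independently choose a uniform good arm for each user type. Let $\theta_a$ have first coordinate $2/3$. Its coordinate for type $i$ is $2\Delta$ if $a$ is good for $i$, and $0$ otherwise. Then $\|\theta_a\|\le1$ because $n\ge d^2K$. The good arms form a shortlist of size at most $r$.

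With probability at least $1/2$, a given type appears at least $\lfloor n/m\rfloor$ times in a period. Condition on the arrivals and on all other good arms, and apply (12) to its first $\lfloor n/m\rfloor$ appearances. Summing over types and periods gives regret $\Omega(Mn\Delta)=\Omega(\sqrt{dKMT})$.

**Part (b).** We first record a general bound.

**Lemma 3.** *Let a stationary instance be determined by $n$ independent uniform signs $z_1,\dots,z_n$. Let all arms be available, and let users be uniform on $n$ fixed types. Suppose that the best arm for type $i$ is one of two fixed arms, selected by $z_i$, and that it beats every other arm by $\Delta$. Then every policy with $B\le n/8$ bits has expected regret at least $\Delta T/4$.*

*Proof.* Let $W$ be the memory at the start of a round. It is independent of the new user, and $\sum_iI(z_i;W)\le B$ bits. The action chosen for type $i$ yields a guess of $z_i$. By Fano's inequality and concavity, the average error probability has binary entropy at least $1-B/n\ge7/8$. It is therefore at least $1/4$. Each error costs at least $\Delta$. ∎

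Let $m=\lfloor d/2\rfloor$. Choose $\lfloor r/2\rfloor$ unit vectors $w_j\in\mathbb R^m$ with pairwise inner products in $[1/4,3/4]$. Normalized random $0/1$ vectors have this property with positive probability when $c_2$ is large.

Draw independent uniform $z_j\in\{\pm1\}^m$. Padding with a zero coordinate if necessary, set
$$x_{j,i}=\tfrac12(w_j,\mathbf e_i),\qquad\theta_{j,\pm}=\Big(\frac{w_j}2,\ \pm\frac{z_j}{16\sqrt m}\Big).$$
All remaining arms have the zero vector, and rewards are Bernoulli. All means lie in $[0,1]$. For user $(j,i)$, the arm $(j,z_{j,i})$ is best by at least $1/(16\sqrt m)$. Rounding the user vectors toward zero to $O(\log d)$ bits keeps the means valid and preserves half of this margin. Lemma 3 with $n=m\lfloor r/2\rfloor$ proves (b).

**Part (c).** Let $x_t=1$ and form $k=\lfloor K/2\rfloor$ pairs of arms. Independent uniform signs $z_i$ determine which member of pair $i$ is good. Rewards are Bernoulli, with mean $1/2+\Delta$ for good arms and $1/2$ for bad arms. Use $L$ phases of length $n=\lfloor T/L\rfloor$, and let $\Delta^2=k/(200n)$.

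For each phase, independently draw a uniform permutation $\pi$ of the pairs and a uniform $m\in\{\lceil k/2\rceil,\dots,k\}$. Throughout the phase, the available arms are the bad members of $\pi(1),\dots,\pi(m-1)$ and the good member of $\pi(m)$. Listing that good arm in each phase uses at most $L$ spells. If $L\le r$, all these arms fit on one fixed shortlist.

Let $W$ be the memory at the start of a phase, and put
$$\xi=(W,m,\pi,z_{\pi(1)},\dots,z_{\pi(m-1)}).$$
The pair $(m,\pi)$ is independent of $(z,W)$. By the chain rule,
$$\sum_{j=1}^kI\big(z_{\pi(j)};W\mid\pi,z_{\pi(1)},\dots,z_{\pi(j-1)}\big)\le B .$$
Since $m$ is uniform on at least $k/2$ values, $I(z_{\pi(m)};\xi)\le2B/k$ bits.

Let $P$ and $P'$ be the laws of $(\xi,z_{\pi(m)})$ and $(\xi,-z_{\pi(m)})$. By Pinsker's inequality, each is within total variation $\sqrt{B/k}$ of the law of $\xi$ paired with an independent sign. Their distance is therefore at most $2\sqrt{B/k}\le1/8$.

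The whole phase is generated from this pair and fresh reward noise. Generate it instead from $P'$. The available arms are then the originally bad members of $\pi(1),\dots,\pi(m)$, and the one in pair $\pi(m)$ has mean $1/2+\Delta$. Given $W$ and the available set, this arm is uniform among the $m$ available arms. By (12), it is played at most $5n/8$ times in expectation.

Under $P$, the good arm is thus played at most $3n/4$ times in expectation. The total regret is at least $Ln\Delta/4=\Omega(\sqrt{KLT})$. ∎

### E Proof of Theorem 3

**Upper bound.** We use the construction of Bronshtein and Ivanov (1975). In one segment, let $\Theta$ be the convex hull of the vectors $\theta_a$. For $h\in(0,1]$, take an $h$-net of the sphere of radius $2$ with $O_d(h^{-(d-1)})$ points, and project each net point onto $\Theta$.

For a unit vector $x$, let $\theta^*$ maximize $x^\top\theta$ over $\Theta$. Choose $s\ge1$ so that $y=\theta^*+sx$ has norm $2$. The projection of $y$ is $\theta^*$. Let $y'$ be a net point within $h$ of $y$, with projection $\theta'$. Then $\|\theta^*-\theta'\|\le h$ and $(y'-\theta')^\top(\theta^*-\theta')\le0$. Hence
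$$s\,x^\top(\theta^*-\theta')\le(y-y')^\top(\theta^*-\theta')-\|\theta^*-\theta'\|^2\le h^2 .$$

By Carathéodory's theorem, each projection is a convex combination of at most $d+1$ arm vectors. So each segment has a shortlist of size $r$ that loses only $O_d(r^{-2/(d-1)})$ on every user.

Run Algorithm 1 with the largest $r$ that fits in $B$ bits, so that $r=\tilde\Omega(B)$. Theorem 1 gives the upper bound. If even $r=1$ does not fit, then $B$ is polylogarithmic and the bound follows from $R(T)\le T$.

**Lower bound.** The construction in Theorem 2(a) gives $\Omega(\sqrt{KMT})$. For the other term, let $n=8B$, so that $2n\le K$. Choose $2n$ unit vectors $w_{i,\pm}$ in the nonnegative orthant with pairwise distances at least $\rho=\Omega_d(B^{-1/(d-1)})$.

User type $i$ has vector $w_{i,+}$. The arms $(i,+)$ and $(i,-)$ have vectors $w_{i,z_i}$ and $w_{i,-z_i}$, where the $z_i$ are independent uniform signs. All other arms have the zero vector, and rewards are Bernoulli.

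For type $i$, the arm $(i,z_i)$ is best by at least $\rho^2/2$. Rounding the user vectors toward zero to $O(\log K)$ bits preserves half of this margin. Lemma 3 gives regret $\Omega_d(TB^{-2/(d-1)})$. The larger of the two lower bounds is at least half their sum. ∎
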